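\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Uniqueness of blind STFT phase retrieval for bandlimited mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the recovery of an unknown window and an unknown family of bandlimited signals from the
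sum of their spectrograms. This is the model of ptychography with a partially coherent beam. We
prove that the data determine both the window and the density operator of the family, up to a
scaling and a common time-frequency shift. The family is arbitrary and may be infinite. The window
is compactly supported and is only restricted at the boundary of its support. On the real line,
uniqueness holds among all compactly supported windows and from samples taken at any rate above
the Nyquist rate of the signals. Below that rate it fails. We also prove uniqueness in every
dimension within the class of windows with a smooth, hard edge.
\end{abstract}

\section{Introduction}

Ptychography images a specimen by moving a beam across it and recording a diffraction pattern at
each position. In the simplest model, the patterns are squared magnitudes of a short-time Fourier
transform (STFT). Experiments depart from this model in two ways. The beam is not known in advance,
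and it is only partially coherent, so that the detector adds up the intensities of an unknown
number of modes. Thibault and Menzel \cite{TM} demonstrated that specimen and modes can
nevertheless be reconstructed together, and such mixed-state reconstructions are now widely used.
The same problem arises if one is given the mean spectrogram of a random audio signal but not the
window. We ask whether its solution is unique.

Most of the theory concerns one signal and a known window. Alaifari and Wellershoff \cite{AW}
showed that every non-zero compactly supported window does phase retrieval on bandlimited
functions, although its ambiguity function vanishes outside a strip. They also proved a sampling
theorem for real signals. Sampling theorems for complex signals followed in \cite{GL,GLS,W}, and
ambiguity functions with holes are studied in \cite{DJLT}. For an unknown window, reconstruction by
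blind deconvolution was proposed in \cite{MR}, and non-trivial ambiguities were found in
\cite{SST}. In finite dimensions, uniqueness is known for generic pairs \cite{BEE} and for random
masks \cite{FC}. These results treat a single mode. Ambiguities of mixed-state reconstructions are
discussed in \cite{Li}, but we know of no uniqueness theorem for an unknown mixed state together
with an unknown window. A count of unknowns is discouraging: the mixed state alone is described by
a function of as many variables as the data.

We show that the pairing considered in \cite{AW}, of bandlimited signals with a compactly supported
window, is rigid enough to give uniqueness all the same. In optical terms, the signals are the
modes of a beam that has passed through an aperture, and the window is a finite specimen. We need
no bound on the number of modes, no genericity, and no regularity of the window away from the
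boundary of its support.

We now fix notation. A \emph{window} is a non-zero, compactly supported $\phi\in L^2(\R^d)$. Put
$\pi(x,\omega)\phi(t):=\e^{2\pi\ii\omega\cdot t}\phi(t-x)$. The STFT and the ambiguity function are
\[
 \V_\phi f(x,\omega):=\langle f,\pi(x,\omega)\phi\rangle,\qquad
 \A f(x,\omega):=\int_{\R^d} f(t+\tfrac x2)\overline{f(t-\tfrac x2)}\,\e^{-2\pi\ii t\cdot\omega}\dd t .
\]
Let $\mathrm{PW}^2_B$ consist of the functions in $L^2(\R^d)$ with spectrum in $[-B,B]^d$. A
\emph{mixed state} in $\mathrm{PW}^2_B$ is a finite or infinite sequence $\f=(f_k)$ in this space
with $0<\sum_k\|f_k\|_2^2<\infty$. Its density operator, spectrogram and ambiguity function are
\[
 \rho_\f:=\sum_k\langle\,\cdot\,,f_k\rangle f_k,\qquad
 S_\phi\f:=\sum_k|\V_\phi f_k|^2,\qquad \A\f:=\sum_k\A f_k .
\]
We write $(\phi,\f)\sim(\psi,\g)$ if there are $c\in\C\setminus\{0\}$ and $z\in\R^{2d}$ with
\[
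 \psi=c\,\pi(z)\phi,\qquad |c|^2\rho_\g=\pi(z)\rho_\f\,\pi(z)^* .
\]
Since $S_\phi\f(z)=\langle\rho_\f\pi(z)\phi,\pi(z)\phi\rangle$, equivalent pairs have the same
spectrogram. Recovery up to $\sim$ is therefore the most one can ask for.

Throughout, $I\subset\R^d$ is a compact cube with non-empty interior, and the positive constants in
estimates may change from line to line. A function $\kappa$ on $\R^d\times I$ is an
\emph{admissible kernel} if it extends continuously to $\C^d\times I$, is entire in the first
variable, and satisfies $|\kappa(x,\omega)|\le C\e^{C|x|}$. The following lemma contains all that
we use about the signals.

\begin{lemma}\label{lem:data}
Let $\f,\g$ be mixed states in $\mathrm{PW}^2_B$, and let $\phi,\psi$ be windows, each supported in
a cube of side $T$.
\begin{enumerate}
\item The function $\A\f$ determines $\rho_\f$, is positive at the origin and vanishes for
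$|\omega|_\infty\ge2B$. Its conjugate is an admissible kernel for every $I$.
\item Let $\alpha>0$ and $0<\beta\le\frac1{2T}$. If $S_\phi\f=S_\psi\g$ on
$\alpha\Z^d\times\beta\Z^d$, then $H:=\overline{\A\f}\,\A\phi-\overline{\A\g}\,\A\psi$ satisfies
\begin{equation}\label{eq:alias}
 \sum_{n\in\Z^d}H(x,\omega+n/\alpha)=0,\qquad x,\omega\in\R^d .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
This is standard, and the details are in Appendix \ref{app:data}.
\end{proof}

We also need three classical theorems.

\begin{theorem}[Titchmarsh--Lions, {\cite[Theorem 4.3.3]{Ho}}]\label{thm:supports}
If $u,v\in L^2(\R^d)$ have compact support, then $\conv\supp(u*v)=\conv\supp u+\conv\supp v$.
\end{theorem}

\begin{theorem}[Hadamard \cite{Ha}]\label{thm:hadamard}
Let $F(y)=\sum_nc_ny^n$ be holomorphic at $0$ and meromorphic on $\C$. List its poles
$p_1,p_2,\dots$ with multiplicity and by non-decreasing modulus, with $p_m=\infty$ if there are
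fewer than $m$. Then, for every $m\ge1$,
\[
 \limsup_{n\to\infty}\bigl|\det(c_{n+k+l})_{0\le k,l<m}\bigr|^{1/n}=|p_1\cdots p_m|^{-1}.
\]
\end{theorem}

\begin{theorem}[Remez inequality, see \cite{BG}]\label{thm:remez}
There is $C=C(I)$ such that every polynomial of degree at most $n$ which is bounded by $1$ on a
subset of $I$ of measure at least $|I|/2$ has coefficients bounded by $C^{n+1}$.
\end{theorem}

\paragraph{Outline}
In Section \ref{sec:quot}, we expand a quotient of two ambiguity functions at an end of their
common support and bound the number of poles of its first non-constant term. This is the central
step. In Section \ref{sec:line}, we deduce that a window on $\R$ with sharp ends is determined by
the product of its ambiguity function with an unknown kernel (Subsection \ref{ssec:kernel}). This
gives our main result, Theorem \ref{thm:main}, on recovery from samples (Subsection
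\ref{ssec:samples}). Section \ref{sec:several} treats windows of several variables. Section
\ref{sec:examples} contains examples and lists the cases that remain open.

\section{Quotients of ambiguity functions}\label{sec:quot}

Let $\phi,\psi$ be windows, let $p\in\R^d$, and let $\kappa_1,\kappa_2$ be admissible kernels, not
both identically zero. We study the equation
\begin{equation}\label{eq:main}
 \kappa_1(x,\omega)\,\A\phi(x,\omega)=\kappa_2(x,\omega)\,\A\psi(x,\omega-p),
 \qquad x\in\R^d,\ \omega\in I .
\end{equation}
The shift $p$ will serve to remove aliasing. The form of \eqref{eq:main} is preserved by separate
translations of $\phi$ and $\psi$ and by a common linear change of variables. We will often replace
$I$ by a smaller cube.

\begin{lemma}\label{lem:basic}
Suppose that \eqref{eq:main} holds.
\begin{enumerate}
\item After shrinking $I$, no $\kappa_i(\cdot,\omega)$ vanishes identically. Moreover,
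\[
 \conv\supp\phi-\conv\supp\phi=\conv\supp\psi-\conv\supp\psi .
\]
\item If $\kappa_1=c\,\e^{q\cdot x}\kappa_2$ for some $c\in\C$ and $q\in\C^d$, then $p=0$ and $\psi$
is a multiple of a modulation of $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\A\phi(\cdot,\omega)$ is a convolution of modulations of $\phi$ and
$\overline{\phi(-\,\cdot)}$. By Theorem \ref{thm:supports}, the convex hull of its support is
$\conv\supp\phi-\conv\supp\phi$, and similarly for $\psi$. Multiplication by a non-zero entire
function does not change supports. This proves the first part.

In the second part, $\A\psi(x,\omega-p)=c\,\e^{q\cdot x}\A\phi(x,\omega)$ for $\omega\in I$, hence for
all $\omega$ by analyticity. Inverting the Fourier transform at $x=0$ gives
$|\psi(t)|^2\e^{2\pi\ii p\cdot t}=c|\phi(t)|^2$, so $p=0$ and $c>0$. Inverting it for all $x$ gives
$\psi(s)\overline{\psi(t)}=c\,\e^{q\cdot(s-t)}\phi(s)\overline{\phi(t)}$ almost everywhere. Thus
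$\psi(s)=c'\e^{q\cdot s}\phi(s)$, and comparing moduli shows that $q$ is imaginary.
\end{proof}

Our goal is therefore to show that $R:=\kappa_1/\kappa_2$ has the form $c\,\e^{q\cdot x}$.

\subsection{Using one end of the support}

We will arrange that $\pm e_d$, where $e_d$ is the last unit vector, are extreme points of the
support of $\A\phi(\cdot,\omega)$. Write $w:=-\pi\ii\omega$ and
\[
 [u_1,u_2](\xi,w):=\int_{\R^d}u_1(t)\,u_2(\xi-t)\,\e^{-w\cdot(2t-\xi)}\dd t .
\]
With
\begin{align*}
 u_1(t)&:=\phi(\tfrac{e_d}2-t), & u_2(t)&:=\overline{\phi(t-\tfrac{e_d}2)},\\
 v_1(t)&:=\psi(\tfrac{e_d}2-t)\,\e^{-\pi\ii p\cdot t}, &
 v_2(t)&:=\overline{\psi(t-\tfrac{e_d}2)}\,\e^{\pi\ii p\cdot t},
\end{align*}
we have $\A\phi(e_d-\xi,\omega)=[u_1,u_2](\xi,w)$ and $\A\psi(e_d-\xi,\omega-p)=[v_1,v_2](\xi,w)$.
Denote the Laplace transforms of these four functions by $U_i$ and $V_i$. Then
\begin{equation}\label{eq:laplace}
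 \Pi_u(\sigma,w):=\int_{\R^d}[u_1,u_2](\xi,w)\,\e^{-\sigma\cdot\xi}\dd\xi=U_1(\sigma+w)\,U_2(\sigma-w),
\end{equation}
and $\Pi_v$ is defined in the same way. We may multiply any $u_i$ or $v_i$ by a non-zero constant,
or both $v_i$ by $\e^{-q\cdot t}$. This multiplies $R$ by some $c\,\e^{q\cdot x}$ and does not affect
our goal.

For $\xi=(\xi',\xi_d)$ put $D_\delta\xi:=(\delta\xi',\delta^2\xi_d)$. The corresponding \emph{weight}
of a multi-index is $\wt\gamma:=\gamma_1+\dots+\gamma_{d-1}+2\gamma_d$. If $d=1$, there is no $\xi'$.
We call $R$ \emph{regular at $x_0$} if, for small $\xi$ and $\omega\in I$,
\begin{equation}\label{eq:regular}
 R(x_0-\xi,\omega)=\sum_{\wt\mu\le\wt\gamma}R_{\gamma\mu}\,\xi^\gamma w^\mu,
 \qquad |R_{\gamma\mu}|\le C^{1+|\gamma|}.
\end{equation}
We then use this series to define $R$ for complex $\omega$ as well. With $\theta=D_\delta w$,
\begin{equation}\label{eq:G}
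 R(x_0-D_\delta\xi,\omega)=\sum_{k\ge0}\delta^kG_k(\xi,\theta),\qquad
 G_k(\xi,\theta):=\sum_{\wt\gamma-\wt\mu=k}R_{\gamma\mu}\,\xi^\gamma\theta^\mu .
\end{equation}
For bounded $\xi$, these series converge absolutely when $\delta$ and $\theta$ are small.

\begin{lemma}\label{lem:regular}
Let $R$ be bounded on $W\times I$ and holomorphic in $x\in W$, where $W$ is a complex neighbourhood
of $x_0$. Suppose that for each $\xi$ in a non-empty open subset of $\R^d$ there are $c,C>0$ such
that, for all small $\delta>0$, the function $R(x_0-D_\delta\xi,\cdot)$ extends holomorphically to
$\{|D_\delta\omega|<c\}$ with modulus at most $C$. Then $R$ is regular at $x_0$.
\end{lemma}

\begin{proof}
Write $R(x_0-\xi,\omega)=\sum_\gamma R_\gamma(\omega)\xi^\gamma$, so that
$|R_\gamma|\le C^{1+|\gamma|}$ on $I$. Let $\Delta_\mu$ be a tensor product of divided differences in
$\omega$ of order $\mu$, with nodes in $I$. By Cauchy's estimates,
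\[
 \sum_\gamma(\Delta_\mu R_\gamma)\,\xi^\gamma\delta^{\wt\gamma}
 =\Delta_\mu R(x_0-D_\delta\xi,\cdot)=O(\delta^{\wt\mu}).
\]
Since $\xi$ ranges over an open set, $\Delta_\mu R_\gamma=0$ whenever $\wt\mu>\wt\gamma$. Hence
$R_\gamma$ is a polynomial whose monomials have weight at most $\wt\gamma$. Theorem \ref{thm:remez}
bounds its coefficients.
\end{proof}

\subsection{Using both ends of the support}

Regularity at one end says little. For $d=1$, the function $\tan(\omega(1-x))$ is a quotient of
admissible kernels and is regular at $x=1$. Regularity at both ends is much more restrictive. The
proof below carries information on poles from a family of complex lines to another line by means
of Hankel determinants. Growth transfer between lines is a classical theme in several complex
variables, see for instance \cite{SW}. The gain comes from first merging the two ends into one
point.

\begin{lemma}\label{lem:poles}
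Let $\kappa_1,\kappa_2$ be admissible kernels, with $\kappa_2$ not identically zero on
$\R e_d\times I$. Suppose that $\kappa_1=R\kappa_2$ near $\pm e_d$, where $R$ is regular at both
points. Let $G_k$ be the terms of \eqref{eq:G} at $x_0=e_d$, and suppose that $G_k$ does not depend
on $\theta$ for $k<j$. Let $\xi=(\xi',\frac12)$ with $\xi'$ sufficiently small, and let
$\theta\in\R^d$. If
\[
 g(\lambda):=G_j(\xi,D_\lambda\theta)
\]
continues meromorphically to $\C$, then it has $O(t)$ poles in $|\lambda|\le t$.
\end{lemma}

\begin{proof}
For small $y\in\C$, put $s:=\sqrt{1-y^2}$ and $x_\pm:=(-y\xi',\pm s)$, and define
\[
 N(y,\omega):=\kappa_2(x_+,\omega)\,\kappa_2(x_-,\omega),\qquad
 F(y,\omega):=(1+s)^{j+1}R(x_+,\omega)+(1-s)^{j+1}R(x_-,\omega).
\]
Both $N$ and $NF$ are entire in $(y,s)$ and even in $s$. They are therefore entire in $y$, and
$|N|\le C\e^{C|y|}$. The function $N$ is not identically zero for $\xi'=0$, and hence not for small
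$\xi'$. Shrink $I$ so that $|N(y_0,\cdot)|$ is bounded below for some $y_0$. By Jensen's formula,
$N(\cdot,\omega)$ has $O(t)$ zeros in $|y|\le t$, uniformly in $\omega\in I$. Also $F(\cdot,\omega)$
is holomorphic on a fixed disc about $0$. Thus its poles satisfy
\begin{equation}\label{eq:polesF}
 |p_m(\omega)|\ge cm,\qquad m\ge1,\ \omega\in I .
\end{equation}

We have $x_\pm=\pm e_d-D_y(\xi',\pm h(y))$, where $h(y)=(1-s)/y^2=\frac12+O(y^2)$. By regularity,
$F=\sum_nc_n(w)y^n$ with polynomials $c_n$, and substituting $w=D_y^{-1}\vartheta$ gives a power
series in $(y,\vartheta)$. The second summand of $F$ contributes only to powers $y^k$ with $k>j$. So
the coefficient of $y^k$ is constant for $k<j$, and that of $y^j$ is $2^{j+1}G_j(\xi,\vartheta)$ plus
a constant. Consequently, for $n>j$, the monomials of $c_n$ have weight at most $n-j$. The part of
weight $n-j$, evaluated at $\theta$, is $2^{j+1}g_{n-j}$, where $g=\sum_ng_n\lambda^n$.

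Fix $m$ and put $E_n:=\det(c_{n+k+l})_{0\le k,l<m}$ for $n>j$. The monomials of $E_n$ have weight at
most $m(n-j)+m(m-1)$. The part of exactly this weight, evaluated at $\theta$, is
\[
 2^{(j+1)m}\det(g_{n-j+k+l})_{0\le k,l<m}.
\]
By Theorem \ref{thm:hadamard} and \eqref{eq:polesF}, $\limsup_n|E_n|^{1/n}\le c^{-m}/m!$ at every
point of $I$. Hence, for all large $n$, we have $|E_n|\le(2c^{-m}/m!)^n$ on a subset of $I$ of
measure at least $|I|/2$. Theorem \ref{thm:remez} now bounds every coefficient of $E_n$, and we
obtain
\[
 \limsup_{n\to\infty}\bigl|\det(g_{n+k+l})_{0\le k,l<m}\bigr|^{1/n}\le C^m/m!,
\]
with $C$ independent of $m$. By Theorem \ref{thm:hadamard} again, the poles $\lambda_m$ of $g$
satisfy $|\lambda_m|^m\ge|\lambda_1\cdots\lambda_m|\ge m!/C^m$. Thus $|\lambda_m|\ge cm$.
\end{proof}

\section{Windows on the real line}\label{sec:line}

\subsection{Removing an unknown kernel}\label{ssec:kernel}

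Let $d=1$ and $\conv\supp\phi=[t_-,t_+]$. We say that $\phi$ has \emph{sharp ends} if there are
$a,b>\frac12$ and $c_\pm\in\C\setminus\{0\}$ such that, as $\varepsilon\downarrow0$,
\[
 \int_0^\varepsilon|\phi(t_+-t)-c_+t^{a-1}|^2\dd t=o(\varepsilon^{2a-1}),\qquad
 \int_0^\varepsilon|\phi(t_-+t)-c_-t^{b-1}|^2\dd t=o(\varepsilon^{2b-1}).
\]
The model for the ambiguity function of such a window near the end of its support is
\[
 M_{a,b}(\theta):=\int_0^1\frac{t^{a-1}(1-t)^{b-1}}{\Gamma(a)\Gamma(b)}\,\e^{-\theta(2t-1)}\dd t
 =\frac{\e^\theta\,{}_1F_1(a;a+b;-2\theta)}{\Gamma(a+b)} .
\]
The last expression defines $M_{a,b}$ for all complex $a,b$ with $a+b>0$. We say that a meromorphic
function on $\C$ has \emph{few poles} if it has $O(\sqrt t)$ poles in $|\theta|\le t$.

\begin{lemma}\label{lem:kummer}
Let $a,b>\frac12$.
\begin{enumerate}
\item If $a',b'\in\C$, $a'+b'\in[1,\infty)$ and $M_{a',b'}/M_{a,b}$ has few poles, then
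$(a',b')=(a,b)$.
\item If $j\ge1$ is an integer and $(c_1M_{a+j,b}+c_2M_{a,b+j})/M_{a,b}$ has few poles, then this
quotient is constant. It is zero if $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
This follows from the asymptotics of ${}_1F_1$, as shown in Appendix \ref{app:kummer}.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $d=1$, let $\phi$ be a window with sharp ends and let $\psi$ be any window. If \eqref{eq:main}
holds, then $p=0$ and $\psi=c\,\pi(z)\phi$ for some $c\in\C$ and $z\in\R^2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, we may assume that both supports have convex hull $[-\frac12,\frac12]$.

\emph{Step 1: the expansion of $R$.} Multiply $u_1$ by a suitable constant. The Cauchy--Schwarz
inequality then gives, locally uniformly in $\theta\in\C$ as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:model}
 [u_1,u_2](\varepsilon,\theta/\varepsilon)=\varepsilon^{a+b-1}\bigl(M_{a,b}(\theta)+o(1)\bigr),\qquad
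 [v_1,v_2](\varepsilon,\theta/\varepsilon)=O(1).
\end{equation}
Note that $M_{a,b}(0)\ne0$. The corresponding estimates at $x=-1$ follow from
$\A\phi(-x,-\bar\omega)=\overline{\A\phi(x,\omega)}$ and the same identity for $\psi$.

Orders of vanishing are upper semicontinuous. We can thus shrink $I$ so that the orders of
$\kappa_2(\cdot,\omega)$ at $\pm1$ do not depend on $\omega$. For a large integer $n_0$, the function
$(1-x^2)^{n_0}R$ is then bounded and holomorphic near $x=\pm1$, uniformly in $\omega\in I$. By
\eqref{eq:main} and \eqref{eq:model}, it satisfies the hypothesis of Lemma \ref{lem:regular} at both
points. Hence
\[
 R(1-\varepsilon,\omega)=\varepsilon^\ell\sum_{k\ge0}\varepsilon^kr_k(\varepsilon w),
 \qquad \ell\in\Z,\ r_0\not\equiv0,
\]
where the sum is holomorphic in $(\varepsilon,\varepsilon w)$ near the origin. By analytic
continuation in $w$, we have $[v_1,v_2]=R\,[u_1,u_2]$ whenever $\varepsilon>0$ and $|\varepsilon w|$
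are small. Now apply Lemma \ref{lem:poles} to the kernels $(1-x^2)^{n_0}\kappa_1$ and $\kappa_2$.
Since $D_\lambda\theta=\lambda^2\theta$, it yields:
\begin{equation}\label{eq:few}
 \text{if the first non-constant $r_k$ is meromorphic on $\C$, then it has few poles.}
\end{equation}

\emph{Step 2: the leading term.} We work with formal power series in $w$ whose coefficients are
holomorphic in $\operatorname{Re}\sigma>0$. Convergence means locally uniform convergence of each
coefficient. For $Y(\theta)=\sum_lY_l\theta^l$ and $\tau>0$, put
\[
 \mathcal B_\tau Y:=\sum_{l\ge0}Y_l\,\Gamma(\tau+l)\,\sigma^{-\tau-l}w^l .
\]
The map $\mathcal B_\tau$ is injective, and
\begin{equation}\label{eq:BM}
 \mathcal B_{a'+b'}M_{a',b'}=(\sigma+w)^{-a'}(\sigma-w)^{-b'} .
\end{equation}
For $a',b'>0$, this is \eqref{eq:laplace} for two powers. It extends to complex $a',b'$ with
$a'+b'>0$, since for fixed $a'+b'$ each coefficient is a polynomial in $a'$.

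Let $h$ be a linear combination of $[u_1,u_2]$ and $[v_1,v_2]$, and suppose that
$h(\varepsilon,\theta/\varepsilon)=\varepsilon^{\tau-1}(Y(\theta)+o(1))$ uniformly near $\theta=0$. The
coefficient of $w^l$ in $h$ is bounded, compactly supported and equal to
$\varepsilon^{\tau+l-1}(Y_l+o(1))$. By dominated convergence,
\begin{equation}\label{eq:abel}
 \lambda^\tau\int_0^\infty h(\varepsilon,\lambda w)\,\e^{-\lambda\sigma\varepsilon}\dd\varepsilon
 \longrightarrow\mathcal B_\tau Y,\qquad\lambda\to\infty .
\end{equation}

Take $h=[v_1,v_2]$, so that $Y=r_0M_{a,b}$ and $\tau=a+b+\ell$. The second estimate in
\eqref{eq:model} shows that $\tau\ge1$. Let $\Box:=\partial_\sigma^2-\partial_w^2$. Every product
$\Pi=V_1(\sigma+w)V_2(\sigma-w)$ satisfies
\[
 \Pi\,\Box\Pi=(\partial_\sigma\Pi)^2-(\partial_w\Pi)^2,
\]
and hence so does the limit $\Pi=\mathcal B_\tau Y$. If its lowest power of $w$ were $w^l$ with
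$l\ge1$, the terms of order $2l-2$ would give $l(l-1)=l^2$. Therefore $Y_0\neq0$ and
$\Box\log\Pi=0$. A formal solution of the wave equation is determined by its coefficients of $w^0$
and $w^1$. For $\log\Pi$, these are $\mathrm{const}-\tau\log\sigma$ and a multiple of $1/\sigma$. It
follows that
\[
 \Pi=c\,(\sigma+w)^{-a'}(\sigma-w)^{-b'},\qquad a'+b'=\tau,
\]
and so $r_0=c\,M_{a',b'}/M_{a,b}$. By \eqref{eq:few} and Lemma \ref{lem:kummer}, we have
$(a',b')=(a,b)$. Thus $\ell=0$ and $r_0$ is constant.

\emph{Step 3: the higher terms.} Multiplying $R$ by a suitable $c\,\e^{qx}$, we achieve $r_0=1$ and
$r_1(0)=0$. Suppose that $R\not\equiv1$, and let $j\ge1$ be minimal with $r_j\not\equiv0$. Apply
\eqref{eq:abel} to $[u_1,u_2]$ and to $[v_1,v_2]-[u_1,u_2]$. This gives
\[
 \lambda^j\log\frac{\Pi_v}{\Pi_u}(\lambda\sigma,\lambda w)\longrightarrow
 Z:=(\sigma+w)^a(\sigma-w)^b\,\mathcal B_{a+b+j}(r_jM_{a,b}).
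\]
The left side is annihilated by $\Box$, so $\Box Z=0$. The first two coefficients of $Z$ are
multiples of $\sigma^{-j}$ and $\sigma^{-j-1}$. Hence $Z=c_1(\sigma+w)^{-j}+c_2(\sigma-w)^{-j}$, and
\eqref{eq:BM} shows that
\[
 r_jM_{a,b}=c_1M_{a+j,b}+c_2M_{a,b+j}.
\]
By \eqref{eq:few} and Lemma \ref{lem:kummer}, $r_j$ is constant, and zero if $j\ge2$. As $r_1(0)=0$,
we get $r_j\equiv0$ in every case, which is a contradiction. So $R\equiv1$ near $x=1$, and therefore
everywhere. Lemma \ref{lem:basic} completes the proof.
\end{proof}

\subsection{Recovery from samples of the spectrogram}\label{ssec:samples}

The spectrogram has twice the bandwidth of the signals, so the samples in the next theorem need not
determine it by interpolation. We apply Theorem \ref{thm:rigid} once to find the window and once
more to remove the aliasing.

\begin{theorem}\label{thm:main}
Let $B,T>0$, $0<\alpha<\frac1{2B}$ and $0<\beta\le\frac1{2T}$. Let $\phi,\psi\in L^2(\R)$ be windows,
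each supported in an interval of length $T$, and let $\phi$ have sharp ends. For mixed states
$\f,\g$ in $\mathrm{PW}^2_B$, the following statements are equivalent:
\begin{enumerate}
\item $(\phi,\f)\sim(\psi,\g)$.
\item $S_\phi\f=S_\psi\g$ on $\alpha\Z\times\beta\Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have seen that the first statement implies the second. Assume the second. For
$|\omega|<1/\alpha-2B$, all terms with $n\ne0$ in \eqref{eq:alias} vanish. Thus \eqref{eq:main} holds
near $\omega=0$ with $p=0$, $\kappa_1=\overline{\A\f}$ and $\kappa_2=\overline{\A\g}$. By Theorem
\ref{thm:rigid}, $\psi=c\,\pi(z)\phi$.

Put $g_k':=\bar c\,\pi(z)^*g_k$, so that $S_\psi\g=S_\phi\g'$. The function $\A\g'$ is the product of
$|c|^2\A\g$ with a character. Hence $\kappa:=\overline{\A\f-\A\g'}$ is an admissible kernel on every
interval, it vanishes for $|\omega|\ge2B$, and $H=\kappa\,\A\phi$. For $0<\omega<1/\alpha$, equation
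\eqref{eq:alias} reads
\[
 \kappa(x,\omega)\,\A\phi(x,\omega)=-\kappa(x,\omega-1/\alpha)\,\A\phi(x,\omega-1/\alpha).
\]
This is \eqref{eq:main} with $p=1/\alpha\ne0$. By Theorem \ref{thm:rigid}, both kernels must vanish
identically. So $\kappa=0$ for $0<|\omega|<1/\alpha$, and hence everywhere. We conclude that
$\rho_\f=\rho_{\g'}$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The bound $\frac1{2B}$ is the Nyquist step of the signals. It cannot be increased, by Example
\ref{ex:raster}. For comparison, \cite[Theorem 1.8]{GLS} treats one signal and a known compactly
supported window with $\alpha=\frac1{4B}$ and $\beta=\frac1{2T}$.
\item The data determine the rank of $\rho_\f$, which is the least possible number of modes, and the
ratios of its eigenvalues. In particular, a change of window cannot imitate a loss of coherence.
\item Since $|\V_\phi f(x,\omega)|=|\V_{\hat f}\hat\phi(-\omega,x)|$, there is a dual statement. A
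bandlimited signal whose spectrum has sharp ends is determined among bandlimited signals, up to a
scalar and a time-frequency shift, by any multitaper spectrogram whose unknown tapers are supported
in a common bounded interval.
\end{enumerate}
\end{remark}

\section{Windows of several variables}\label{sec:several}

Let $d\ge2$. We say that a window $\phi$ has a \emph{hard edge} if it vanishes outside the closure
$K$ of a bounded open set with $C^2$ boundary, and $\phi|_K$ is continuous and non-zero at each
point of $\partial K$. The set $K$ need not be convex or connected. Its curvature will be read off
near the boundary of $\conv K-\conv K$, an idea familiar from the covariogram problem \cite{BSV}.
The next lemma replaces Lemma \ref{lem:kummer}.

\begin{lemma}\label{lem:rays}
Let $g$ be a quotient of entire functions bounded by $C\e^{C|\lambda|^2}$. Suppose that $g$ is
holomorphic at $0$, has $O(t)$ poles in $|\lambda|\le t$, and satisfies
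\[
 g(\lambda)=g_*(1/\lambda)+O(\e^{-c\lambda^2}),\qquad g(\ii\lambda)=O(1),\qquad\lambda\to+\infty,
\]
for a polynomial $g_*$. Then $g$ is constant.
\end{lemma}

\begin{proof}
Let $Q$ be a canonical product of order at most one with zeros at the poles of $g$. For large $n$,
the function $\lambda^nQ(\lambda)(g(\lambda)-g_*(1/\lambda))$ is entire. By Lindel\"of's theorem on
quotients, it has at most finite type for the order two. If it were not identically zero, its
indicator would satisfy $h(0)+h(\pi/2)\ge0$, see \cite[Chapter I]{Le}. But $h(0)<0$ and
$h(\pi/2)\le0$. So $g(\lambda)=g_*(1/\lambda)$, and holomorphy at $0$ makes $g_*$ constant.
\end{proof}

\begin{theorem}\label{thm:rigidd}
Let $d\ge2$, and let $\phi,\psi$ have hard edges. If \eqref{eq:main} holds with $p=0$, then
$\psi=c\,\pi(z)\phi$ for some $c\in\C$ and $z\in\R^{2d}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the expansion of $R$.} Let $K,\tilde K$ be the sets belonging to $\phi,\psi$. By Lemma
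\ref{lem:basic}, they have the same width in every direction. Support functions are differentiable
almost everywhere, and Sard's theorem applies to the Gauss maps. So there is a unit vector $\nu$ for
which $t\mapsto\nu\cdot t$ has a unique, non-degenerate maximum and minimum on each of $K$ and
$\tilde K$. This persists for nearby $\nu$. The difference of the maximiser and the minimiser is the
gradient of the width, so it is the same for both sets. As $\nu$ varies, it traces out a $C^1$
hypersurface $\Sigma$ with normal $\nu$.

Shrink $\Sigma$ and $I$ so that the order of vanishing of each $\kappa_i(\cdot,\omega)$ at $x$ is
constant on $\Sigma\times I$ and on $(-\Sigma)\times I$. If one of these orders is $l>0$, then some
derivative of order $l-1$ vanishes on $\Sigma$, or on $-\Sigma$, and has non-zero gradient at some
point there. After shrinking again, $\Sigma$ then has a real-analytic defining function $\varrho$.
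Near $\pm\Sigma$, each $\kappa_i$ is a power of $\varrho(\pm x)$ times a zero-free function that is
holomorphic in $x$ and continuous in $\omega$. If all the orders are zero, no factor $\varrho$
occurs.

Fix a point of $\Sigma$. After translations and a linear change of variables, the corresponding
direction is $e_d$, and the extreme points of both sets are $\pm e_d/2$. The functions $u_i,v_i$ are
then supported in a paraboloid $\{t_d\ge c|t'|^2\}$. Scale them to have boundary value $1$ at the
origin. As $\delta\downarrow0$,
\[
 u_i(D_\delta t)\to1_{P_i}(t),\qquad v_i(D_\delta t)\to1_{\tilde P_i}(t)
\]
almost everywhere and boundedly on compact sets. Here $P_i=\{t_d>A_i(t')\}$ for a positive definite
quadratic form $A_i$, and $\tilde P_i$ has the same form. Put $X:=[1_{P_1},1_{P_2}]$ and
$\tilde X:=[1_{\tilde P_1},1_{\tilde P_2}]$. Locally uniformly in $\theta$,
\[
 \delta^{-d-1}[u_1,u_2](D_\delta\xi,D_\delta^{-1}\theta)\to X(\xi,\theta),\qquad
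 \delta^{-d-1}[v_1,v_2](D_\delta\xi,D_\delta^{-1}\theta)\to\tilde X(\xi,\theta).
\]
For $\xi$ near $e_d/2$, both limits are positive at $\theta=0$. So $R$ has a finite, non-zero limit
as $x\to e_d$ along the axis from below, and the powers of $\varrho$ cancel. By Lemma
\ref{lem:regular}, $R$ is regular at $e_d$, and by symmetry at $-e_d$. The axis is transversal to
$\Sigma$, so $\kappa_2$ does not vanish identically on it. Hence Lemma \ref{lem:poles} applies.

\emph{Step 2: the leading term.} The limits above give $G_0=\tilde X/X$. For $\zeta=(\eta,s)$ with
$\operatorname{Re}s>0$, a Gaussian integral shows that
\begin{equation}\label{eq:L}
 L_i(\zeta):=\int_{P_i}\e^{-\zeta\cdot t}\dd t=C_i\,s^{-(d+1)/2}\exp\bigl(A_i^*(\eta)/s\bigr),
\end{equation}
where $A_i^*$ is a quadratic form. Define $\tilde L_i$ in the same way.

Fix $\theta=(\theta',1)\in\R^d$ and $\xi=(\xi',\frac12)$ with $\xi'$ small. The integral
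$X(\xi,\cdot)$ runs over the lens $P_1\cap(\xi-P_2)$. The lens coincides with $P_1$ near its lowest
point $0$, and with $\xi-P_2$ near its highest point $\xi$. Therefore, as $\lambda\to+\infty$,
\begin{equation}\label{eq:vertex}
\begin{aligned}
 \e^{-\xi\cdot D_\lambda\theta}X(\xi,D_\lambda\theta)&=L_1(2D_\lambda\theta)+O(\e^{-c\lambda^2}),\\
 \e^{\xi\cdot D_{\ii\lambda}\theta}X(\xi,D_{\ii\lambda}\theta)&=L_2(-2D_{\ii\lambda}\theta)+O(\e^{-c\lambda^2}).
\end{aligned}
\end{equation}
By \eqref{eq:L}, both main terms are non-zero multiples of $\lambda^{-d-1}$. The same holds for
$\tilde X$. Lemmas \ref{lem:poles} and \ref{lem:rays} now show that
$\lambda\mapsto G_0(\xi,D_\lambda\theta)$ is constant. As $\theta'$ is arbitrary, $G_0(\xi,\cdot)$ is
constant. So the two lenses coincide, and we obtain $\tilde P_i=P_i$ and $G_0=1$.

\emph{Step 3: the higher terms.} Multiply $R$ by an exponential so that
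$R(e_d-\xi,0)=1+O(|\xi|^2)$. Suppose that $R\not\equiv1$, and let $j\ge1$ be minimal with
$G_j\not\equiv0$. On compact subsets of $\{\operatorname{Re}s>0\}$ and for small $\delta$, define
\[
 H_i^\delta(\zeta):=\delta^{-j}\log\frac{V_i}{U_i}(D_\delta^{-1}\zeta).
\]
Near $\xi=0$, we have $[v_1,v_2]-[u_1,u_2]=(R-1)[u_1,u_2]$. Rescaling \eqref{eq:laplace} gives,
coefficientwise in $w$,
\begin{equation}\label{eq:Z}
 H_1^\delta(\sigma+w)+H_2^\delta(\sigma-w)\longrightarrow
 Z(\sigma,w):=\frac{\int G_j(\xi,w)X(\xi,w)\,\e^{-\sigma\cdot\xi}\dd\xi}{L_1(\sigma+w)\,L_2(\sigma-w)} .
\end{equation}
Indeed, each coefficient of the rescaled integrand is supported in a fixed paraboloid. By
\eqref{eq:regular}, it is bounded by a constant times a power of $1+\xi_d$ while $\delta^2\xi_d$ is
small. The rest of the integral is exponentially small.

The coefficients of $G_j(\xi,\cdot)$ are polynomials in $\xi$, and they act on the Laplace transform
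as derivatives in $\sigma$. By \eqref{eq:L}, the coefficients of $Z$ thus lie in the ring
$\mathcal P:=\C[\eta/s,1/s]$, where $\sigma=(\eta,s)$. The terms of order zero and one in
\eqref{eq:Z} show that $H_1^\delta+H_2^\delta$ and $\nabla(H_1^\delta-H_2^\delta)$ converge. After
adding opposite constants, $H_i^\delta$ therefore converges to some $H_i$ with partial derivatives
in $\mathcal P$, and
\begin{equation}\label{eq:split}
 Z(\sigma,w)=H_1(\sigma+w)+H_2(\sigma-w).
\end{equation}
Since $Z(D_\lambda\sigma,D_\lambda w)=\lambda^{-j}Z(\sigma,w)$, we may choose the constants so that
$H_i(D_\lambda\zeta)=\lambda^{-j}H_i(\zeta)$. Euler's identity then gives $H_i\in s\mathcal P$.

For a polynomial $a$, put $T_ia:=L_i^{-1}\int_{P_i}a(t)\,\e^{-\zeta\cdot t}\dd t$. This is an
injective map from $\C[t]$ to $\mathcal P$. It preserves weights if the entries of $\eta/s$ have
weight one and $1/s$ has weight two. Counting dimensions shows that it is bijective. Hence $H_iL_i$
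is the Laplace transform of $m_i:=\partial_d(a_i1_{P_i})$ for some polynomial $a_i$. This is a
measure with density $\partial_da_i$ on $P_i$ and a layer $a_i\dd t'$ on $\partial P_i$. Inverting
the Laplace transforms in \eqref{eq:Z} and \eqref{eq:split}, we find for $\xi$ near $e_d/2$ that
\[
 G_j(\xi,w)X(\xi,w)=\int1_{P_2}(\xi-t)\,\e^{-w\cdot(2t-\xi)}\dd m_1(t)
 +\int1_{P_1}(\xi-t)\,\e^{w\cdot(2t-\xi)}\dd m_2(t).
\]
Substitute $\xi-t$ for $t$ in the second integral. The right side becomes the integral of
$\e^{-w\cdot(2t-\xi)}$ against a finite measure on the closed lens. Near $t=0$, this measure is
$m_1+(\partial_da_2)(\xi-t)1_{P_1}\dd t$. For $\xi,\theta$ as in Step 2, the argument for
\eqref{eq:vertex} gives
\[
 G_j(\xi,D_\lambda\theta)=\lambda^{-j}H_1(2\theta)
 +T_1\bigl[(\partial_da_2)(\xi-\cdot)\bigr](2D_\lambda\theta)+O(\e^{-c\lambda^2}).
\]
The main term is a polynomial in $1/\lambda$. The same computation at the highest point of the lens
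gives $G_j(\xi,D_{\ii\lambda}\theta)=O(1)$. By Lemmas \ref{lem:poles} and \ref{lem:rays},
$G_j(\xi,\cdot)$ is constant for these $\xi$. Its coefficients are weighted homogeneous polynomials
in $\xi$, so this holds for all $\xi$. Thus $G_j=b(\xi)$ for a polynomial $b$.

With $\zeta_1=\sigma+w$ and $\zeta_2=\sigma-w$, equation \eqref{eq:split} now reads
\[
 \sum_\gamma\frac1{\gamma!}\,T_1[\partial^\gamma b](\zeta_1)\,T_2[t^\gamma](\zeta_2)
 =H_1(\zeta_1)+H_2(\zeta_2).
\]
The functions $T_2[t^\gamma]$ are linearly independent, and $T_i1=1$. So $T_1[\partial^\gamma b]$,
and with it $\partial^\gamma b$, is constant for every $\gamma\ne0$. Hence $b$ is affine. By our
normalisation, $b$ has no constant or linear terms, so $G_j\equiv0$. This contradiction shows that
$R\equiv1$, and Lemma \ref{lem:basic} completes the proof.
\end{proof}

\begin{theorem}\label{thm:maind}
Let $d\ge2$, $0<\alpha<\frac1{2B}$ and $0<\beta\le\frac1{2T}$. Let $\phi,\psi$ be windows with hard
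edges, each supported in a cube of side $T$, and let $\f,\g$ be mixed states in $\mathrm{PW}^2_B$. If
$S_\phi\f=S_\psi\g$ on $\alpha\Z^d\times\beta\Z^d$, then $\psi=c\,\pi(z)\phi$ for some $c$ and $z$. If
also $\alpha\le\frac1{4B}$, then $(\phi,\f)\sim(\psi,\g)$.
\end{theorem}

\begin{proof}
The first claim follows as in Theorem \ref{thm:main}, with Theorem \ref{thm:rigidd} in place of
Theorem \ref{thm:rigid}. If $\alpha\le\frac1{4B}$, then at each point at most one term of
\eqref{eq:alias} is non-zero. In the notation of the proof of Theorem \ref{thm:main}, this gives
$\kappa\,\A\phi=0$. For each $\omega$, the function $\A\phi(\cdot,\omega)$ is non-zero on an open set
and $\kappa(\cdot,\omega)$ is entire. So $\kappa=0$.
\end{proof}

\section{Examples}\label{sec:examples}

The standard compactly supported windows have sharp ends. We have $a=b=1$ for the rectangular,
Hamming, Kaiser and truncated Gaussian windows, $a=b=3$ for the Hann window, and $a=b=n+1$ for the
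B-spline of degree $n$. Rough windows are covered too. If $u\in L^2_{\mathrm{loc}}(\R)$ is arbitrary,
then Lebesgue's differentiation theorem shows that $u1_{[t_-,t_+]}$ has sharp ends for almost all
$t_-<t_+$ in $\{u\ne0\}$.

Mixed states include several kinds of instrumental blur. Convolving $S_\phi\f$ with a compactly
supported probability measure $\mu$ on $\R^{2d}$ replaces $\rho_\f$ by
$\int\pi(z)\rho_\f\pi(z)^*\dd\mu(z)$, which is again the density operator of a bandlimited mixed
state. So the window is still determined when the data are averaged over an unknown vibration of the
beam and an unknown point-spread function of the detector, provided that $B$ accounts for the
enlarged band.

The next example is the raster grid pathology of ptychography, see \cite{Fa}. It shows that the
threshold $\frac1{2B}$ in Theorems \ref{thm:main} and \ref{thm:maind} is sharp for every window.

\begin{example}\label{ex:raster}
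Let $\alpha>\frac1{2B}$ and $h(t):=2+\e^{2\pi\ii t_1/\alpha}$. Choose $f\ne0$ with spectrum in
$[-B,B-1/\alpha]\times[-B,B]^{d-1}$, and put $g:=hf\in\mathrm{PW}^2_B$ and $\psi:=\phi/\bar h$. Since
$h$ is periodic, $\V_\psi g=\V_\phi f$ on $\alpha\Z^d\times\R^d$. The window $\psi$ inherits sharp
ends or a hard edge from $\phi$. It has the same support as $\phi$, and $|\psi/\phi|$ is not
constant. Hence $\psi$ is not of the form $c\,\pi(z)\phi$.
\end{example}

Bandlimitedness cannot be weakened to smoothness, and the window cannot be mixed as well.

\begin{example}
Let $\phi=1_{[0,1]}$ and $\f=(f,f(\cdot+3))$. For every $f$,
\[
 S_\phi\f=|\V_\phi f|^2+|\V_{\phi(\cdot-3)}f|^2 .
\]
So two signals and one window give the same data as one signal and two windows. If $f$ is smooth
and supported in $[0,1]$, the two transforms on the right have disjoint supports. In that case
$S_\phi\f=|\V_\psi f|^2$ for the single window $\psi=\phi+\phi(\cdot-3)$, which has sharp ends.
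\end{example}

Several cases remain open. On the line, we do not treat windows that vanish to infinite order at an
end, or the critical step $\alpha=\frac1{2B}$. For $d\ge2$, we do not treat supports with corners or
competing windows without a hard edge, and we do not know whether the density operator is
determined for $\frac1{4B}<\alpha<\frac1{2B}$. Our proofs give no stability estimate.

\appendix

\section{The sampled ambiguity function relation}\label{app:data}

\begin{proof}[Proof of Lemma \ref{lem:data}]
By Plancherel's theorem,
\[
 \A\f(x,\omega)=\sum_k\int\hat f_k(\eta+\tfrac\omega2)\overline{\hat f_k(\eta-\tfrac\omega2)}\,
 \e^{2\pi\ii x\cdot\eta}\dd\eta .
\]
The integrands are supported in $[-B,B]^d$, and the sum of their $L^1$ norms is at most
$\sum_k\|f_k\|_2^2$. This gives the claims on support, continuity and growth. Fourier inversion in
$x$ recovers the integral kernel of $\rho_\f$ on the Fourier side.

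For fixed $x$, the function $S_\phi\f(x,\cdot)$ is continuous and integrable, with spectrum in
$[-T,T]^d$. It is therefore determined by its values on $\beta\Z^d$. So $D:=S_\phi\f-S_\psi\g$
vanishes on $\alpha\Z^d\times\R^d$. For fixed $\eta$, the function $D(\cdot,\eta)$ is continuous and
integrable, with spectrum in $[-2B,2B]^d$. Its values on $\alpha\Z^d$ are, up to a factor, the
Fourier coefficients of the $\alpha^{-1}\Z^d$-periodisation of its Fourier transform. This
periodisation thus vanishes. Taking the Fourier transform in $\eta$ gives
$\sum_n\hat D(\omega+n/\alpha,-x)=0$. Finally, $\hat D(\omega,-x)=\overline{H(x,\omega)}$ by the
ambiguity function relation \cite[Lemma 1.1]{AW}, whose proof is the same in every dimension.
\end{proof}

\section{Common zeros of Kummer functions}\label{app:kummer}

\begin{proof}[Proof of Lemma \ref{lem:kummer}]
For $\frac\pi4\le\arg\theta\le\frac{3\pi}4$ and with principal powers, \cite[13.7.2]{DLMF} gives
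$M_{a,b}=\e^\theta L_{a,b}+\e^{-\theta}N_{a,b}$, where
\[
 L_{a,b}=\frac{(2\theta)^{-a}}{\Gamma(b)}\Bigl(1+\frac{a(1-b)}{2\theta}+O(\theta^{-2})\Bigr),\qquad
 N_{a,b}=\frac{(-2\theta)^{-b}}{\Gamma(a)}\Bigl(1-\frac{b(1-a)}{2\theta}+O(\theta^{-2})\Bigr).
\]
By \cite[\S13.9(i)]{DLMF}, $M_{a,b}$ has distinct zeros $\theta_n=\pi\ii n+O(\log n)$ for all large
$n$. At these zeros,
\begin{equation}\label{eq:zeros}
 \e^{2\theta}=C_{a,b}\,\theta^{a-b}\Bigl(1-\frac{1+(a-b)^2-(a+b-1)^2}{4\theta}+O(\theta^{-2})\Bigr),
 \qquad C_{a,b}\ne0 .
\end{equation}
If $Y$ is entire and $Y/M_{a,b}$ has few poles, then $Y(\theta_n)=0$ for all $n$ in a set $J$ of
density one.

In the first part, neither $a'$ nor $b'$ is a non-positive integer, as otherwise $M_{a',b'}$ would be
an exponential times a non-zero polynomial. So for $n\in J$, equation \eqref{eq:zeros} also holds
with $(a',b')$. Dividing the two equations shows that $n^\gamma$, with $\gamma=(a'-b')-(a-b)$, has a
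non-zero limit along $J$. Every $t>0$ is a limit of quotients of large elements of $J$. Hence
$t^\gamma=1$ for all $t>0$, and $\gamma=0$. The terms of order $1/\theta$ then give
$(a'+b'-1)^2=(a+b-1)^2$. As both sums are at least one, $(a',b')=(a,b)$.

In the second part, the numerator $Y$ is the integral defining $M_{a,b}$ with an additional factor
$h(t)=C_1t^j+C_2(1-t)^j$. The expansions above give
\[
 Y=\e^\theta L_{a,b}\Bigl(h(0)+\frac{a\,h'(0)}{2\theta}+O(\theta^{-2})\Bigr)
 +\e^{-\theta}N_{a,b}\Bigl(h(1)+\frac{b\,h'(1)}{2\theta}+O(\theta^{-2})\Bigr).
\]
At $\theta_n$, we have $\e^\theta L_{a,b}=-\e^{-\theta}N_{a,b}\ne0$. Letting $n\to\infty$ in $J$ gives
$h(0)=h(1)$ and $a\,h'(0)=b\,h'(1)$. The first equation says that $C_1=C_2$, so $h$ is constant if
$j=1$. If $j\ge2$, the second says that $j(a+b)C_1=0$, so $h=0$.
\end{proof}

\end{document}
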